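# How Diverse Can a Stable Matching Be? A Square-Root Law for Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Csáji and Sun showed that the stable matching closest to given diversity bounds can be computed in polynomial time. We ask how close it gets. Consider $m$ institutions of comparable size, a sufficiently large average enrollment $q$, and arbitrary strict preferences and priorities. Suppose each student belongs to a category independently with the same probability $p\in(0,1)$, and each institution's lower and upper bounds differ by at most a small multiple of $\sqrt q$. We prove that, with probability at least $1-4^{-m}$, every stable matching has total violation $\Omega(m\sqrt q)$. For such bounds placed around the population share, the optimal stable matching therefore improves on Deferred Acceptance by at most a constant factor in expectation, however many stable matchings there are. If the probabilities depend on the student and stay bounded away from 0 and 1, an analogous bound holds with $q^{1/2-o(1)}$ in place of $\sqrt q$.

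The scale $\sqrt q$ is tight. For identically distributed categories, every $q$ and infinitely many $m$, we construct a market in which, with probability at least $1-1/m$, some stable matching keeps every institution within $O(\sqrt q)$ of its expected counts. Along the way, we determine the maximum number of stable matchings in a many-to-one market up to a factor $2^{O(m)}$.

## 1 Introduction

A clearinghouse that wants diverse schools can change the rules of admission, for example by reserving seats. It can also keep the priorities intact and choose carefully among the stable matchings. Csáji and Sun [4] make the second option algorithmic. They show that every objective depending on one institution's set of students is linear on the stable matchings. In particular, the total and the maximum violation of diversity bounds can both be minimized in polynomial time.

The value of this option depends on how much room the stable matchings leave. In many random markets they leave almost none, because most agents have a unique stable partner [1, 9]. That explanation rests on assumptions about preferences. Other markets have exponentially many stable matchings, and an institution may receive disjoint sets of students in two of them. One might expect the best stable matching in such a market to be almost perfectly balanced.

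This leads to our question: **if preferences and priorities are as favorable as possible, how much diversity can the choice of a stable matching deliver?**

We fix an arbitrary market and then draw the students' categories independently. When categories are identically distributed, an institution with $q$ students deviates from the population share by about $\sqrt q$ students under Deferred Acceptance (DA). The optimizer sees all categories and may select any stable matching. We show that it cannot remove even this sampling noise.

### 1.1 Our contributions

Our lower bounds assume that the average enrollment $q$ is large and that every institution enrolls at least a fixed fraction of $q$.

First, we prove a square-root law (Theorem 4). If all students have the same probability $p\in(0,1)$ of belonging to a category, and its bounds have width at most $\gamma\sqrt q$, then with high probability all stable matchings have total violation at least $\gamma m\sqrt q$. The constant $\gamma>0$ does not depend on $m$, on $q$, or on the preferences. For a fixed number of identically distributed categories with bounds around their population shares, DA is then a constant-factor approximation in expectation.

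Second, we let the probabilities vary across students within $[p,1-p]$, so that categories may be strongly associated with preferences and priorities. The law persists with $\gamma\sqrt q$ replaced by $q^{1/2-5/\ln\ln q}$ (Theorem 5). Some loss is unavoidable here (Remark 2).

Third, we show that bounds of width $O(\sqrt q)$ can be met everywhere at once in suitable markets, for identically distributed categories and infinitely many $m$ (Theorem 6). This separates the two objectives of [4], as Table 1 shows.

Finally, our structural analysis shows that the maximum number of stable matchings with $m\ge2$ institutions and $|S|\ge m$ students is $(\Theta(|S|/m))^{\lfloor m/2\rfloor}$ (Theorem 3).

| Expected violation | DA, in every market | Optimal stable matching, in the most favorable market |
|---|---|---|
| Total | $\Theta(m\sqrt q)$ | $\Theta(m\sqrt q)$ |
| Maximum | $\Theta(\sqrt{q\log m})$ | $\Theta(\sqrt q)$ |

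*Table 1: One category of probability $1/2$, enrollment $q$ at every institution, and both bounds equal to $q/2$. Here $m$ is as in Theorem 6, and $q$ is even and large in terms of $m$.*

### 1.2 Paper Structure

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 contains the structural results. Section 5 proves the lower bounds, and Section 6 gives the construction.

## 2 Related Work

Optimization over stable matchings goes back to Irving, Leather and Gusfield [11]. Faenza, Foussoul and He [7] study which objectives can be represented by minimum cuts. The closest work is that of Csáji and Sun [4], whose model and violation measures we use. They assess the benefit of optimization by simulation, whereas we bound it for all preference profiles. A different literature meets diversity goals by changing choice rules or the stability notion [6, 15]. Our bounds concern classical stability only.

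The set of stable matchings is known to be small under short random lists [9], in unbalanced random markets [1], and generically with a continuum of students [2]. Our results also cover markets in which it is large.

For one-to-one markets of size $n$, Karlin, Oveis Gharan and Weber [12] proved that there are $2^{O(n)}$ stable matchings. Palmer and Pálvölgyi [16] gave an entropy proof, and Kawarabayashi, Wada and Yoneda [13] recently obtained the bound $2.999^n$. Applied to seats, these bounds are exponential in the number of students. The chains of stable sets in [4] give the bound $|S|^m$. Theorem 3 improves on both when capacities are large, but not on [13] for unit capacities.

Several of our techniques are borrowed. Lemma 2 adapts the branching on critical rotations from [12]. Recovering one agent's position from the positions of others, as in Lemma 3, is the principle behind [13, 16]. The splitting step in that lemma is in the spirit of fractional cascading [3]. Lemma 5 is a standard chaining argument. Theorem 6 resembles Spencer's discrepancy theorem [18] in its statement. Its proof uses the path counting of Lipschitz percolation [5].

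## 3 Preliminaries

### 3.1 The Basic Matching Model and Stability

A *market* has a set $S$ of students, a set $I$ of $m$ institutions with capacities, and a set of mutually acceptable pairs. Every agent ranks its acceptable partners strictly. A *matching* $M$ gives each student at most one acceptable institution and respects the capacities. We write $M(i)$ for the set of students at $i$.

**Definition 1 (Stable Matching).** An acceptable pair $(s,i)$ *blocks* $M$ if $s$ is unmatched or prefers $i$ to her assignment, and $i$ has a free seat or prefers $s$ to a member of $M(i)$. A matching without blocking pairs is *stable*. The set of stable matchings is $\mathcal M$, and $M_{\rm DA}$ is the one produced by student-proposing DA.

### 3.2 Diversity Constraints and Random Categories

Each student $s$ has a set $C(s)\subseteq C$ of categories and counts toward all of them. Let $\eta_i^c(M)$ be the number of students of category $c$ in $M(i)$.

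**Definition 2 (Diversity Violations [4]).** Given bounds $\ell_i^c\le u_i^c$, the violation at $(i,c)$ is the distance from $\eta_i^c(M)$ to $[\ell_i^c,u_i^c]$. The *total violation* $d_1(M)$ is the sum of these violations. The *maximum violation* $d_\infty(M)$ is the largest of them.

Throughout, the market and the bounds are fixed, and the sets $C(s)$ are drawn independently across students. We put $p_s^c=\Pr[c\in C(s)]$, and write $p^c$ when this does not depend on $s$. The categories of a single student may be dependent.

We use two inequalities of Hoeffding [8]. If $Y$ is a centered sum of independent variables with ranges of lengths $r_j$, then
$$\mathbb E e^{\theta Y}\le e^{\theta^2\sum r_j^2/8}\quad\text{and}\quad \Pr[Y\ge x]\le e^{-2x^2/\sum r_j^2}\qquad(\theta\in\mathbb R,\ x\ge0).$$
If $Y$ is the centered sum of $q$ draws without replacement from a $0/1$ population, then $\mathbb Ee^{\theta Y}\le e^{\theta^2q/8}$.

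### 3.3 Structural Results for Stable Matchings

**Theorem 1 (Rural Hospitals Theorem, see [17]).** All stable matchings match the same students and give each institution $i$ the same number $n_i$ of students.

We call $n_i$ the *enrollment* of $i$, and put $n=\sum_i n_i$ and $q=n/m$. A market is *$\kappa$-even* if $n_i\ge\kappa q$ for all $i$.

The next result is due to Irving and Leather [10] for unit capacities (see also [12, Claim 4.6]). For general capacities see [19, 20]. A *downset* of a poset is a subset closed under taking smaller elements.

**Theorem 2 (Rotations).** There are a poset $\Pi$ of *rotations* and a bijection $M\mapsto D(M)$ from $\mathcal M$ to the downsets of $\Pi$ with the following properties.

1. A rotation is a cyclic list $(s_1,i_1),\dots,(s_k,i_k)$ with $k\ge2$, distinct students and distinct institutions. No pair occurs in two rotations.
2. If $D(M')$ is obtained by adding this rotation to $D(M)$, then $M'$ is obtained from $M$ by moving each $s_j$ from $i_j$ to $i_{j+1}$.
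3. Rotations that share a student or an institution are comparable.

The rotations involving $i$ thus form a chain $\Pi_i$. The *position* of $i$ in $M$ is $h_i(M)=|D(M)\cap\Pi_i|$. Positions index the stable sets of $i$ in the sense of [4], and together they determine $M$. We can pass from $M$ to $M'$, through $D(M)\cap D(M')$, by undoing or applying each rotation of $D(M)\triangle D(M')$ once. Hence
$$|M(i)\setminus M'(i)|\le|h_i(M)-h_i(M')|.\tag{1}$$

The following observation supplies examples.

**Lemma 1.** Let $M_0,\dots,M_T$ assign all students and fill all seats. Suppose no student returns to an institution she has left. Then there are preferences under which every $M_t$ is stable.

*Proof.* Each student accepts the institutions she visits and prefers earlier ones. Each institution prefers students who leave later or never, with ties broken arbitrarily. In $M_t$, a student prefers only institutions she has already left, and these rank all their current students above her. ∎

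## 4 Counting Stable Matchings

We first bound the number of stable matchings. We then prove the finer count that the lower bounds require.

### 4.1 The Number of Stable Matchings

**Theorem 3.** Let $2\le m\le|S|$. Every market with $m$ institutions and $|S|$ students has at most $(522|S|/m)^{\lfloor m/2\rfloor}$ stable matchings. Some such market has at least $(|S|/m)^{\lfloor m/2\rfloor}$.

Let $\mathcal K\subseteq\mathcal M$ be nonempty. A rotation is *active* in $\mathcal K$ if it belongs to $D(M)$ for some but not all $M\in\mathcal K$. The pairs in active rotations are also called active. Their number is
$$W(\mathcal K)=\sum_i\Big(\max_{\mathcal K}h_i-\min_{\mathcal K}h_i\Big).$$

**Lemma 2.** The set $\mathcal M$ can be partitioned into at most $2^m$ families, called *cells*, each with $W\le16n$.

*Proof.* Consider a family with $W>16n$. The active pairs of each agent are totally ordered by their rotations. Call an active pair $(s,i)$ *central* if at least $W/(4n)$ active pairs of $s$ lie weakly below it, and at least $W/(4n)$ lie weakly above it.

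Each of the $n$ matched students has at most $W/(2n)$ active pairs that are not central. So at least $W/2$ pairs are central, and some institution has at least $W/(2m)$ of them. Let $\rho$ be the rotation containing its median central pair.

At least $W/(4m)$ central pairs of this institution lie weakly below the median, and they belong to distinct students. Hence at least $W^2/(16mn)$ active pairs lie in rotations $\le\rho$. The same holds for rotations $\ge\rho$.

Split the family according to whether $\rho\in D(M)$. In one part all rotations $\le\rho$ become inactive, and in the other all rotations $\ge\rho$ do. Each part therefore has $W'\le W(1-W/(16mn))$. Thus either $W'=0$ or
$$\frac1{W'}\ge\frac1W+\frac1{16mn}.$$
Starting from $\mathcal M$, every branch reaches $W\le16n$ within $m$ splits. ∎

*Proof of Theorem 3.* Put $k=\lfloor m/2\rfloor$. A cell has at most $8|S|$ active rotations. A matching $M$ in the cell is determined by the maximal elements among the active rotations in $D(M)$. These are pairwise incomparable, so they involve disjoint sets of institutions, and there are at most $k$ of them. Since $m\le3k$,
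$$|\mathcal M|\le2^m(8e|S|/k)^k\le(192e|S|/m)^k\le(522|S|/m)^k.$$

For the lower bound, let two institutions of capacity $\lfloor|S|/m\rfloor$ exchange their students one pair at a time. Lemma 1 gives $\lfloor|S|/m\rfloor+1$ stable matchings. Take $k$ disjoint copies, and leave the other agents without acceptable partners. ∎

### 4.2 Closed Groups

Theorem 3 is not enough for our purpose. A fixed matching can hit the targets of one category exactly with probability $(\Theta(q))^{-m/2}$, and there can be $(\Theta(q))^{m/2}$ stable matchings. A union bound therefore does not even exclude perfect balance.

We show instead that stable matchings can be numerous only when many groups of institutions exchange students among themselves. Such exchanges cannot correct the total count of a group.

**Definition 3 (Closed Groups).** A nonempty set $G\subseteq I$ is *closed* for $\mathcal K$ if $\bigcup_{i\in G}M(i)$ is the same for all $M\in\mathcal K$. Let $\chi(\mathcal K)$ be the largest number of pairwise disjoint closed sets.

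A single matching has $\chi=m$. The *width* of $\mathcal K$ is $1+W(\mathcal K)/m$, so cells have width at most $17q$ when $q\ge1$. Two matchings are in the same *$r$-class* of $\mathcal K$ if they agree on $\lfloor(h_i-\min_{\mathcal K}h_i)/r\rfloor$ for every $i$. Every nonempty subset of an $r$-class has width at most $r$.

**Lemma 3.** Let $r\ge1$ and $N\ge2$ be integers, and put $L_N=(55\lceil\ln N\rceil)^2$. Every family $\mathcal K$ of width at most $Nr$ can be partitioned into *boxes*, each contained in an $r$-class of $\mathcal K$, such that for every real $g\ge0$ at most $L_N^mN^g$ boxes have $\chi\le g$.

*Proof.* Put $a=\lceil\ln N\rceil$. A *block* of institution $j$ is an interval $[x,y]$ of its positions. The *inner* rotations of the block are the elements $x+1,\dots,y$ of the chain $\Pi_j$. If $h_j(M)\in[x,y]$, then all earlier rotations of $\Pi_j$ are in $D(M)$ and no later one is. The *partners* of the block are the institutions other than $j$ involved in its inner rotations.

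**Step 1: Construct the boxes.** Start with the blocks that define the $r$-classes. Their number $b_0$ is at most $mN+m\le2mN$.

Whenever a block is created, including at the start, it *selects* $a$ of its partners, or all of them if it has fewer. For each selected partner $k$, it picks an inner rotation $\sigma$ involving $k$ and issues the *token* $(\sigma,k)$. Tokens are never removed, and duplicates are identified. A block of $k$ *holds* the token $(\sigma,k)$ if $\sigma$ is one of its inner rotations.

While some block holds more than $8a$ tokens, split it at the rotation of its median token. This creates two blocks, each holding at least $4a$ tokens.

After $t$ splits, there are at most $a(b_0+2t)$ tokens. At least $t$ current blocks arose from splits, and they hold disjoint sets of at least $4a$ tokens. So $4at\le a(b_0+2t)$, that is, $t\le b_0/2$. The process ends with at most $3mN$ blocks, each holding at most $8a$ tokens.

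A box is a nonempty set of the form $\{M\in\mathcal K: h_i(M)\in B_i\text{ for all }i\}$, where $B_i$ is a final block of $i$.

**Step 2: Choose seeds.** Fix a box with $\chi\le g$. Form a digraph on $I$ with an arc $j\to k$ whenever $B_j$ selected $k$. A *sink component* is a strongly connected component with no outgoing arc.

Let $G$ be a sink component with at most $a$ members. For $j\in G$, the block $B_j$ selected fewer than $a$ partners. It therefore selected all of them, and they all lie in $G$. If $M,M'$ are in the box, every rotation of $D(M)\triangle D(M')$ involving $j$ is inner to $B_j$. Such a rotation moves students only within $G$, so $G$ is closed. It follows that there are at most $g+m/a$ sink components.

Pick one root in each sink component. Every institution has a directed path to a root. Classify the institutions by their distance to the roots modulo $a$, and choose a class with at most $m/a$ members. The roots and the members of this class are the *seeds*. There are at most $g+2m/a$ seeds. The *depth* of an institution, meaning its directed distance to the seeds, is at most $a-1$.

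**Step 3: Encode the box.** Fix a matching $M$ in the box. For each non-seed $j$, choose an arc $j\to k$ to an institution of smaller depth, and let $(\sigma_j,k)$ be the token that $B_j$ issued for $k$. The code consists of the set of blocks of the seeds and, for each institution $j$:

- its depth;
- the number of tokens held by $B_j$ whose rotations lie in $D(M)$;
- if $j$ is not a seed, whether $\sigma_j\in D(M)$.

We recover all blocks from the code, in order of depth. Once $B_k$ is known, the second item determines, for every token $(\sigma,k)$, whether $\sigma\in D(M)$. This is because $D(M)\cap\Pi_k$ is an initial segment of $\Pi_k$.

Now let $j$ be a non-seed. Call a rotation $\sigma\in\Pi_j$ *settled* if there is a token $(\sigma,k)$ with $k$ of smaller depth than $j$. We know which settled rotations lie in $D(M)$, and $\sigma_j$ is settled.

If $\sigma_j\in D(M)$, the highest settled rotation in $D(M)$ lies between $\sigma_j$ and the top of $D(M)\cap\Pi_j$. It is therefore inner to $B_j$. If $\sigma_j\notin D(M)$, the lowest settled rotation outside $D(M)$ is inner to $B_j$ by the symmetric argument. In both cases we identify $B_j$.

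Distinct boxes thus have distinct codes. The number of sets of at most $x$ blocks is at most $N^x(1+1/N)^{3mN}\le N^xe^{3m}$. So the number of codes is at most
$$N^{g+2m/a}\,e^{3m}\,\big(2a(8a+1)\big)^m\le N^g(18e^5a^2)^m\le L_N^mN^g.\qquad∎$$

## 5 Lower Bounds on Diversity Violations

### 5.1 The Square-Root Law

**Theorem 4.** For all $p\in(0,1)$ and $\kappa\in(0,1]$ there is $\gamma>0$ with the following property. Consider a $\kappa$-even market with $q\ge\gamma^{-2}$. Suppose some category $c$ has $p_s^c=p$ for all $s$ and $u_i^c-\ell_i^c\le\gamma\sqrt q$ for all $i$. Then, with probability at least $1-4^{-m}$, every stable matching $M$ satisfies
$$d_1(M)\ge\gamma m\sqrt q\qquad\text{and}\qquad d_\infty(M)\ge\gamma\sqrt q.$$

The proof is in Section 5.2. We first state what the theorem implies for DA.

**Corollary 1.** In the setting of Theorem 4, suppose that the sets $C(s)$ are identically distributed and that $\ell_i^{c'}\le p^{c'}n_i\le u_i^{c'}$ for all $i$ and $c'$. Then
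$$\mathbb E\,d_1(M_{\rm DA})\le\frac{|C|}\gamma\;\mathbb E\min_{M\in\mathcal M}d_1(M).$$
If all enrollments equal $q$, the same holds for $d_\infty$ with factor $\sqrt{\ln(2m|C|)}/\gamma$.

*Proof.* The matching $M_{\rm DA}$ does not depend on the categories. Each of its counts has variance at most $n_i/4$, so $\mathbb E\,d_1(M_{\rm DA})\le|C|m\sqrt q/2$. With equal enrollments, Hoeffding's exponential moment bound gives $\mathbb E\,d_\infty(M_{\rm DA})\le\sqrt{q\ln(2m|C|)/2}$. By Theorem 4, the expected minima are at least $\frac34\gamma m\sqrt q$ and $\frac34\gamma\sqrt q$. ∎

**Remark 1.** The violation is caused by stability. Take one category with bounds as in Corollary 1, and let all pairs be acceptable. Without stability, we can redistribute the matched students so that each count is within one of its proportional share of the realized total. The expected total violation is then at most $m+\sqrt{mq}/2$. This is $o(m\sqrt q)$ as $m,q\to\infty$.

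### 5.2 Proof of Theorem 4

We use two lemmas. Lemma 4 handles boxes with many closed groups. Lemma 5 lets us replace each remaining box by a single matching.

Write $\eta(M)=(\eta_i^c(M))_i$ and $\ell=(\ell_i^c)_i$. Call $M$ *$\delta$-accurate* if $\|\eta(M)-\ell\|_1\le\delta m$. Suppose that $u_i^c-\ell_i^c\le\delta$ for all $i$. If $M$ is not $2\delta$-accurate, then the violations of category $c$ sum to more than $\delta m$, so
$$d_1(M)>\delta m\quad\text{and}\quad d_\infty(M)>\delta.\tag{2}$$

**Lemma 4.** Let the market be $\kappa$-even, and suppose $p_s^c(1-p_s^c)\ge p(1-p)$ for all $s$. Put $b=3/\sqrt{\kappa p(1-p)}$. For $\delta\ge1$, a fixed nonempty family $\mathcal B\subseteq\mathcal M$ contains a $\delta$-accurate matching with probability at most
$$e^m\,(b\delta/\sqrt q)^{\chi(\mathcal B)}.$$

*Proof.* Take disjoint closed sets $G_1,\dots,G_g$ with $g=\chi(\mathcal B)$. Let $Y_j$ be the number of category-$c$ students assigned to $G_j$, and let $t_j=\sum_{i\in G_j}\ell_i^c$. The $Y_j$ do not depend on $M\in\mathcal B$, and they are independent. If $\mathcal B$ contains a $\delta$-accurate matching, then $\sum_j|Y_j-t_j|\le\delta m$.

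Each $Y_j$ is a sum of independent Bernoulli variables with total variance $v\ge\kappa p(1-p)q$. Its characteristic function has modulus at most $e^{-2v\sin^2(\theta/2)}\le e^{-2v\theta^2/\pi^2}$ on $[-\pi,\pi]$. By Fourier inversion, each value of $Y_j$ has probability at most $v^{-1/2}$. Hence
$$\mathbb Ee^{-|Y_j-t_j|/\delta}\le(1+2\delta)v^{-1/2}\le b\delta/\sqrt q.$$
Markov's inequality, applied to $\prod_je^{-|Y_j-t_j|/\delta}$, gives the claim. ∎

**Lemma 5.** Suppose $p_s^c=p$ for all $s$, and let $r\le q$ be a power of two. With probability at least $1-2\cdot72^{-m}$, any two matchings $M,M'$ in the same $r$-class of a cell satisfy
$$\|\eta(M)-\eta(M')\|_1\le22m\sqrt{r\ln(72q/r)}.$$

*Proof.* For $w=1,2,4,\dots,r$, fix a representative of each $w$-class of each cell. Put $A_w=72q/w$. For $w\ge2$, each $(w/2)$-class lies in one $w$-class. By the AM–GM inequality, the total number of $(w/2)$-classes is at most $2^m(34q/w+1)^m\le A_w^m$.

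Let $M$ represent a $(w/2)$-class, and let $M'$ represent the $w$-class containing it. By (1), they differ on at most $mw$ students. For $\varepsilon\in\{\pm1\}^m$, the variable $\langle\varepsilon,\eta(M)-\eta(M')\rangle$ is therefore a sum of at most $mw$ independent terms with ranges of length at most 2. Its mean is zero, since $M$ and $M'$ have the same enrollments. Hoeffding's inequality and a union bound over $\varepsilon$ give
$$\Pr\Big[\|\eta(M)-\eta(M')\|_1>m\sqrt{6w\ln A_w}\Big]\le2^mA_w^{-3m}.$$
Over all classes and all $w$, these probabilities sum to at most $\sum_wA_w^{-m}\le2\cdot72^{-m}$.

Suppose none of these events occurs. The 1-classes are single matchings, and $\ln A_{r/2^j}\le(1+j/6)\ln A_r$. So the count vector of any matching differs from that of its $r$-class representative by at most
$$m\sqrt{6r\ln A_r}\sum_{j\ge0}2^{-j/2}\sqrt{1+j/6}\le11m\sqrt{r\ln A_r}.$$
The triangle inequality completes the proof. ∎

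*Proof of Theorem 4.* Since $L_N$ is polylogarithmic in $N$, we can choose $N\ge34$ so that $\beta=130\sqrt{\ln(5N)/N}$ satisfies
$$2L_NN^{1/4}\cdot eb\beta\le1/10.\tag{3}$$
Next choose $\gamma>0$ with $2\gamma\le N^{-1/2}$ and
$$2L_NN\cdot e\,(2b\gamma)^{1/4}\le1/10.\tag{4}$$
Both choices depend only on $p$ and $\kappa$.

Since $q\ge\gamma^{-2}\ge N$, there is a power of two $r$ with $17q/N\le r<34q/N\le q$. Apply Lemma 3 to every cell. There are at most $(2L_NN)^m$ boxes in total, and at most $(2L_NN^{1/4})^m$ of them have $\chi\le m/4$. The boxes do not depend on the categories.

First consider the boxes with $\chi>m/4$. By Lemma 4 and (4), the probability that any of them contains a $2\gamma\sqrt q$-accurate matching is at most $10^{-m}$.

Next fix one representative in each box with $\chi\le m/4$. On the event of Lemma 5, the count vectors within a box differ by at most $129m\sqrt{q\ln(5N)/N}$. If such a box contains a $2\gamma\sqrt q$-accurate matching, its representative is therefore $\beta\sqrt q$-accurate. By Lemma 4, a fixed matching has this property with probability at most $(eb\beta)^m$. By (3), the probability that any representative has it is at most $10^{-m}$.

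Thus a $2\gamma\sqrt q$-accurate stable matching exists with probability at most $2\cdot10^{-m}+2\cdot72^{-m}\le4^{-m}$. The theorem follows from (2). ∎

### 5.3 Extension to Student-Dependent Probabilities

In practice, a student's category is associated with her preferences and priorities. We now allow $p_s^c$ to depend on $s$. This includes the case in which an adversary chooses both the market and the categories, after which each membership is flipped independently with a small fixed probability. Lemma 5 no longer applies, so we use Lemma 3 at many scales instead.

**Theorem 5.** For all $p\in(0,1/2]$ and $\kappa\in(0,1]$ there is $q_0$ with the following property. Consider a $\kappa$-even market with $q\ge q_0$, and put $\delta=q^{1/2-5/\ln\ln q}$. Suppose some category $c$ has $p_s^c\in[p,1-p]$ for all $s$ and $u_i^c-\ell_i^c\le\delta$ for all $i$. Then, with probability at least $1-4^{-m}$, every stable matching $M$ has $d_1(M)\ge\delta m$ and $d_\infty(M)\ge\delta$.

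*Proof.* Put
$$J=\lfloor\tfrac12\ln\ln q\rfloor,\qquad N=\lceil(17q)^{1/J}\rceil,\qquad\Lambda=eL_N,\qquad\delta_0=\frac{\sqrt q}{bN^2}.$$
As $q\to\infty$, we have $\ln N=(2+o(1))\ln q/\ln\ln q$, while $\ln\Lambda=O(\ln\ln q)$ and $5^J\le(\ln q)^{0.81}$. So for large $q$,
$$\delta_0\ge2\delta\ge1\qquad\text{and}\qquad\Lambda^{5^J}<N.\tag{5}$$
By (2), it suffices to bound the probability that a $\delta_0$-accurate stable matching exists. By Lemma 4, a family with $\chi=g$ contains one with probability at most $e^mN^{-2g}$.

We build nested partitions of $\mathcal M$. The boxes of level 0 are the cells, which have width at most $N^J$. For $j=1,\dots,J$, partition each box of level $j-1$ into its *children* by Lemma 3 with $r=N^{J-j}$. The boxes of level $J$ are single matchings.

Define $g_j$ by $N^{g_j}=\Lambda^{3\cdot5^{j-1}m}$. Call every cell *thin*. Call a box of level $j\ge1$ thin if its parent is thin and it has $\chi\le g_j$. The number $T_j$ of thin boxes of level $j$ satisfies $T_0\le\Lambda^m$ and $T_j\le T_{j-1}\Lambda^mN^{g_j}$. By induction, $T_j\le\Lambda^{5^jm}$.

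By (5) we have $g_J<m$, so no box of level $J$ is thin. Every stable matching therefore lies in a non-thin child of a thin box. The probability that some such child of level $j$ contains a $\delta_0$-accurate matching is at most
$$T_{j-1}\sum_{g>g_j}L_N^mN^g\cdot e^mN^{-2g}\le2T_{j-1}\Lambda^mN^{-g_j}\le2\Lambda^{(1-2\cdot5^{j-1})m}\le2\Lambda^{-jm}.$$
The sum over $j$ is at most $4\Lambda^{-m}\le4^{-m}$. ∎

**Remark 2.** Theorem 5 is false with $\delta=\gamma\sqrt q$, for any constant $\gamma>0$. To see this, fix $m$, let $q$ be large and even, and use one category with both bounds equal to $q/2$. Let $M_0$ give each institution $q/2$ students of probability $1/4$ and $q/2$ students of probability $3/4$. Write
$$\eta(M_0)-\ell=\sqrt q\,(\bar x\mathbf 1+x'),$$
where the coordinates of $x'$ sum to zero. Then $\mathbb E\|\bar x\mathbf 1\|_1\le\sqrt m/2$ and $\mathbb E\|x'\|_2^2\le m/4$. A fine net of a large ball gives a finite set $V$ of zero-sum vectors, depending only on $m$, with $\mathbb E\min_{v\in V}\|x'+v\|_1\le1$.

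Swapping two students of different probabilities transfers an expected count of $1/2$ between their institutions. So there is a fixed sequence of $O_m(\sqrt q)$ swaps, moving no student twice, along which the expected change in $\eta$ comes within $O_m(1)$ of $\sqrt q\,v$ for every $v\in V$. At each of these $|V|$ moments, the expected distance between the actual change and its mean is $O_m(q^{1/4})$. Lemma 1 makes all these matchings stable. Hence
$$\mathbb E\min_{M\in\mathcal M}d_1(M)\le(\sqrt m/2+1)\sqrt q+O_m(q^{1/4}).$$
This is below $\frac34\gamma m\sqrt q$ when first $m$ and then $q$ are taken large.

## 6 Markets That Balance Every Institution

Theorem 4 rules out meeting bounds of width $\gamma\sqrt q$. We now show that width $O(\sqrt q)$ can be met, with a constant that does not grow with the number of institutions.

**Theorem 6.** Let $m=3\cdot2^a$ with $a$ a sufficiently large integer, and let $q\ge1$ be an integer. Let the sets $C(s)$ have any common distribution, and put $\lambda=\sqrt{2000\ln(4608|C|)}$. There is a market with $mq$ students and $m$ institutions of enrollment $q$ in which, with probability at least $1-1/m$, some stable matching $M$ satisfies
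$$|\eta_i^c(M)-p^cq|\le\lambda\sqrt q\qquad\text{for all }i\in I,\ c\in C.$$

The market is fixed before the categories are drawn. When such a matching exists, the algorithms of [4] find one in polynomial time.

### 6.1 The Construction

We construct a random market, independently of the categories. Let $K$ be the power of two with $a\le K<2a$, and let $\Gamma=\{z_0,\dots,z_{K-1}\}$ be the group $\mathbb F_2^{\log_2K}$. By Marcus, Spielman and Srivastava [14], there is a 3-regular bipartite multigraph with $2^a/K$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt2$. Number its sides 0 and 1, and let $F$ be its edge set. The institutions are $I=F\times\Gamma$, each with capacity $q$.

**Classes.** Divide the students into $K$ cohorts of size $q|F|$, indexed by $y\in\Gamma$. For each time $t=0,\dots,K-1$, we partition cohort $y$ into *classes* $A_{y,f,t}$ of size $q$, one for each $f\in F$. The partition at time 0 is arbitrary.

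At time $t\ge1$, consider each cohort $y$ and each vertex on side $t\bmod2$. Pool the three classes $A_{y,f,t-1}$ with $f$ incident to this vertex. Split the pool uniformly at random into the three corresponding classes $A_{y,f,t}$. All splits are independent.

The class $A_{y,f,t}$ *visits* institution $(f,y+z_t)$ at time $t$. Each institution is visited by exactly one class at each time, and no student visits an institution twice.

**Preferences.** A student accepts the institutions she visits and prefers earlier ones. An institution prefers later visitors, with ties broken arbitrarily.

**The network.** A *gate* of level $t\in\{1,\dots,K-1\}$ is given by a vertex on side $t\bmod2$ and a pair $\{z,\,z+z_{t-1}+z_t\}$. It consists of the six institutions $(f,z')$ with $f$ incident to the vertex and $z'$ in the pair. The gates of each level partition $I$. The institutions a student visits at times $t-1$ and $t$ lie in the same gate of level $t$.

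The nodes of the network are the gates, a source of level 0 and a sink of level $K$. The source and the sink contain all institutions. The class visiting $i$ at time $t$ is a *link* between the nodes of levels $t$ and $t+1$ that contain $i$. Each gate is incident to 12 links.

The links of any one institution form an ascending path from the source to the sink. So do the links containing any one student. A link is *bad* if its count in some category $c$ differs from $p^cq$ by more than $\lambda\sqrt q$.

### 6.2 Proof of Theorem 6

Call a node *reachable* if it can be reached from the source by moving up along bad links and down along arbitrary links. Lemma 6 shows that it suffices for the sink to be unreachable. Lemma 7 shows that many given links are unlikely to be bad together.

**Lemma 6.** If the sink is not reachable, then some stable matching gives every institution a class that is not bad.

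*Proof.* Call a link a *cut link* if its lower end is reachable and its upper end is not. Cut links are not bad. On an ascending path from the source to the sink, the reachable nodes form an initial segment. Such a path therefore has exactly one cut link.

Give each institution the class on its cut link. Every student lies in exactly one cut link, so this defines a matching that fills all seats.

Suppose $s$ prefers $i$ to her assignment, and let $t$ be the time at which she visits $i$. That link precedes her cut link, so its upper end is reachable. The cut link of $i$ therefore has a time later than $t$. So $i$ prefers all its students to $s$, and $(s,i)$ does not block. ∎

**Lemma 7.** Let $U$ be a fixed set of at most $K$ links. Over the random categories and splits, all links in $U$ are bad with probability at most $48^{-2|U|}$.

*Proof.* Let $Y_t^c(y,f)$ be the category-$c$ count of $A_{y,f,t}$ minus $p^cq$. Let $P_t$ be the orthogonal projection on $\mathbb R^{\Gamma\times F}$ that averages, within each cohort, over the three edges at each vertex on side $t\bmod2$. Put
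$$\xi_0^c=Y_0^c,\qquad\xi_t^c=Y_t^c-P_tY_{t-1}^c\quad(t\ge1).$$

For $t\ge1$, condition on the categories and on all earlier splits. The values of $\xi_t$ on different triples are then independent, and every coordinate $\xi$ satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta^2q/8}$. For $t=0$, the same statements hold without conditioning.

Choose a category and a sign for each link in $U$, and let $X$ be the sum of the corresponding signed values of $Y$. Unrolling the recursion gives $X=\sum_{t,c}\langle v_t^c,\xi_t^c\rangle$ for deterministic vectors $v_t^c$. Let $\alpha_\tau$ be the indicator vector of the links in $U$ at time $\tau$. The matrices $P_t$ are symmetric and nonnegative, so coordinatewise
$$\sum_c|v_t^c|\le v_t:=\sum_{\tau\ge t}P_{t+1}\cdots P_\tau\,\alpha_\tau.$$

By convexity, the contribution of one triple $T$ at time $t$ has conditional exponential moment at most $\exp\big(\theta^2q(\sum_Tv_t)^2/8\big)$. Moreover, $(\sum_Tv_t)^2\le3\sum_Tv_t^2$. Taking conditional expectations from the last time to the first gives
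$$\mathbb Ee^{\theta X}\le\exp\Big(\tfrac38\theta^2q\sum_t\|v_t\|_2^2\Big).\tag{6}$$

It remains to bound the norms. Let $Q$ average over each whole cohort, so that $P_tQ=QP_t=Q$. Within a cohort, the nonzero singular values of $P_tP_{t+1}$ are those of the biadjacency matrix divided by 3. Hence $\|P_tP_{t+1}-Q\|\le\mu:=2\sqrt2/3$, and
$$\|P_{t+1}\cdots P_\tau-Q\|\le\mu^{\lfloor(\tau-t)/2\rfloor}.$$
Since $\alpha_\tau$ has at most $K$ nonzero entries and $|F|=m/K$, the Cauchy–Schwarz inequality gives $\|Q\alpha_\tau\|_2\le(K/\sqrt m)\|\alpha_\tau\|_2$. Therefore
$$\|v_t\|_2\le\sum_{\tau\ge t}\Big(\mu^{\lfloor(\tau-t)/2\rfloor}+K/\sqrt m\Big)\|\alpha_\tau\|_2.$$
For large $m$, the coefficients sum to at most $2/(1-\mu)+K^2/\sqrt m\le36$. Young's convolution inequality now gives $\sum_t\|v_t\|_2^2\le36^2|U|$.

By (6), $\mathbb Ee^{\theta X}\le e^{486\theta^2q|U|}$. Hence $\Pr[X\ge|U|\lambda\sqrt q]\le e^{-\lambda^2|U|/1944}$. If all links in $U$ are bad, this event occurs for one of the $(2|C|)^{|U|}$ choices of categories and signs. Finally, $2|C|e^{-\lambda^2/1944}\le48^{-2}$. ∎

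*Proof of Theorem 6.* If the sink is reachable, it is reachable along a simple path, which has at least $K$ links. Levels are nonnegative, so at least $K/2$ of the first $K$ steps go up. These steps use distinct bad links.

There are at most $m\cdot12^{K-1}$ choices for the first $K$ steps. By Lemma 7 and $m\le3\cdot2^K$, the sink is reachable with probability at most
$$m\cdot12^{K-1}\cdot48^{-K}\le1/m.$$
Hence some fixed outcome of the splits has failure probability at most $1/m$ over the categories. Lemma 6 completes the proof. ∎

**Remark 3.** The factor $\sqrt{\log m}$ in Corollary 1 is attained. Use the market of Theorem 6 with one category of probability $1/2$, even $q$, and both bounds equal to $q/2$. When the desired matching does not exist, use $M_{\rm DA}$. Since $\mathbb E\,d_\infty(M_{\rm DA})^2\le mq/4$, the Cauchy–Schwarz inequality gives
$$\mathbb E\min_{M\in\mathcal M}d_\infty(M)\le(\lambda+\tfrac12)\sqrt q.$$
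The $m$ counts under DA are independent binomials. By the central limit theorem, $\mathbb E\,d_\infty(M_{\rm DA})=\Omega(\sqrt{q\log m})$ when $q$ is large in terms of $m$. This completes Table 1.

## 7 Conclusions

For large institutions of comparable size and independent, identically distributed categories, selecting among stable matchings can control counts only at the scale $\sqrt q$. With narrow bounds around the population shares, optimization reduces the expected total violation by at most a constant factor. It can, however, reduce the expected maximum violation by a factor of order $\sqrt{\log m}$.

Our results are asymptotic. The constants are far too weak to predict outcomes at the sizes simulated in [4], and the independence assumption excludes siblings who share their categories. Two questions remain open: the best constant in Corollary 1, and the true size of the loss in Theorem 5.
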